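\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\noindent{\Large\bf A test of symmetry based on extremes of all orders, and the finite-sample efficiency of signed ranks}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\it\small Abstract. We find, at fixed power and up to constant factors, the worst-case sample size of the best signed-rank tests of symmetry about zero against positive shifts of a symmetric density. Let the level be $e^{-a}\le 1/10$, and let the Kullback--Leibler distance from the hypothesis be at least $1/N$, so that the Bahadur bound corresponds to $aN$ observations. For an unknown log-concave density the answer is $aN+N\sqrt{a\ln N}$. It is attained by a sum of squares of $U$-statistics which compare the extremes of subsamples of all sizes. For an unknown unimodal density the answer is $aN+a^{1/3}N^{4/3}$. Even if the unimodal density and the shift are known, it is $aN+a^{1/5}N^{6/5}$. We also determine, at a fixed level and up to a logarithmic factor, the sample size for each individual alternative whose density satisfies $p(x)\ge p(-x)$, $x>0$.}

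\section{Introduction}

\noindent Signed-rank tests owe their reputation to two facts: they are distribution-free, and in the limit they need not lose information. Let $X_1,\dots,X_n$ be i.i.d.\ rv's with continuous df $F$, and consider the hypothesis
$$
H_0:\ F(x)+F(-x)=1\quad\text{for all }x .
$$
Arrange the sample by decreasing absolute value, and let $\eps=(\eps_1,\dots,\eps_n)$ be the resulting sequence of signs. Under $H_0$ these signs are independent and fair. A {\it signed-rank test} is any test, possibly randomized, which depends on the sample only through $\eps$.

This class contains the tests derived from characterizations by order statistics in \cite{BH}, \cite{NA} and \cite{MO}. Ahsanullah \cite{Ah} showed that an absolutely continuous law is symmetric iff the extremes $X_{1,k}$ and $X_{k,k}$ of $k\ge2$ observations have equally distributed absolute values. Nikitin and Ahsanullah \cite{NA} built on this an integral statistic $I_n^{(k+1)}$ and a Kolmogorov-type statistic, and computed their local Bahadur efficiencies for normal, logistic and Cauchy shifts. They expected high orders $k$ to be less efficient. They also asked about other distributions, and about the relation between efficiency and power in samples of moderate size.

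For a fixed family of alternatives, suitable rank tests are known to be fully efficient. This holds in the Pitman sense under regularity conditions \cite{HS}, and in the Bahadur sense by the theorem of H\'ajek \cite{Ha} and its one-sample version \cite{Ho}; see also \cite{Ni}. Non-regular families are studied in \cite{JM}, and sparse mixtures in \cite{AW}. These limit theorems do not say how many observations signed ranks require uniformly in the density, the shift and the level. We answer this question for log-concave and for unimodal densities.

If the alternative $P$ has density $p$, its Kullback--Leibler distance from $H_0$ is
$$
K=K(P)=\int p(x)\ln\frac{2p(x)}{p(x)+p(-x)}\,dx .
$$
As in Bahadur's theory \cite{Ba}, we fix the power $\gamma\in[1/2,1)$. The level $\alpha\in(0,1/10]$ is arbitrary, and $a=\ln(1/\alpha)$. The letters $c,C$ denote positive constants depending only on $\gamma$, and $\asymp$ means equality up to such factors. A test which knows $P$ and uses the whole sample needs $\asymp a/K$ observations; we recall the proof below.

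Let $\mathcal U$ be the class of even densities that are nonincreasing on $(0,\infty)$, and let $\mathcal L\subset\mathcal U$ consist of the log-concave ones. For a class $\mathcal F$ and $N\ge2$, consider all alternatives $p(x)=f(x-\theta)$ with $f\in\mathcal F$, $\theta>0$ and $K\ge1/N$. Let $n_1(\mathcal F)$ be the least $n$ such that for each of them some signed-rank test of level $\alpha$ has power at least $\gamma$. Let $n_2(\mathcal F)$ be the least $n$ such that a single test does this for all of them. Thus $n_1$ refers to a known alternative and $n_2$ to an unknown one.

\medskip
\noindent{\bf Theorem 1.} {\it For all $N\ge2$ and $0<\alpha\le1/10$,
\begin{align*}
n_1(\mathcal L)&\asymp aN, & n_2(\mathcal L)&\asymp aN+N\sqrt{a\ln N},\\
n_1(\mathcal U)&\asymp aN+a^{1/5}N^{6/5}, & n_2(\mathcal U)&\asymp aN+a^{1/3}N^{4/3}.
\end{align*}
The order of $n_2(\mathcal L)$ is attained by the statistic $\Omega_n$ defined in (\ref{omega}).}

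\medskip
No adaptation is involved in $n_1(\mathcal U)$. At a fixed level, the loss of the factor $N^{1/5}$ comes entirely from replacing the observations by signs and ranks. Theorem 2 in Section 5 describes this loss, up to a logarithm, for each alternative with $p(x)\ge p(-x)$, $x>0$.

The closest finite-sample results concern estimators of location which use the numerical values of the observations. Compton and Valiant \cite{CV} showed that the two-point Hellinger rate is attainable up to logarithms for unknown $f\in\mathcal L$, but not for unknown $f\in\mathcal U$. Wang and Gao \cite{WG} removed the logarithms for $\mathcal L$. Our two rates for unknown $f$ have counterparts in Gaussian models: a square root of a logarithm appears in testing against the monotone cone \cite{WWG}, and the exponent $4/3$ corresponds to the bounded-variation endpoint of the rates in \cite{LS}. We know of no counterpart to the result for $n_1(\mathcal U)$.

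\medskip
We close the Introduction with some elementary tools. Put
$$
b(x)=\frac{p(x)-p(-x)}{p(x)+p(-x)},\quad x>0,\qquad \Delta=\E\, b^2(|X_1|),
$$
with $0/0=0$. Since $b^2\le(1+b)\ln(1+b)+(1-b)\ln(1-b)\le2b^2$, we have $\Delta/2\le K\le\Delta$. Let $V(x)=\Pb(|X_1|>x)$ and $B=b\circ V^{-1}$, and extend $B$ by zero outside $(0,1)$. The rv's $V_i=V(|X_i|)$ are uniform on $(0,1)$; we write $\nu(v)=\#\{i:V_i\le v\}$. Given the absolute values, the signs $\eps_i$ are independent with means
$$
\beta_i=B(V_{i,n}),\qquad i=1,\dots,n .
$$
All our alternatives have $0\le B\le1$. The index $0$ in $\Pb_0,\E_0$ refers to $H_0$.

For $w\in\mathbb R^n$ the statistic $\ip{w}{\eps}$ has conditional mean $\ip{w}{\beta}$ and conditional variance at most $\|w\|^2$. By Hoeffding's inequality,
\begin{equation}\label{hoef}
\Pb_0\big(\ip{w}{\eps}>\sqrt{2x}\,\|w\|\big)\le e^{-x}.
\end{equation}
Put $\eta=(1-\gamma)/10$. If $e_k\ge0$ are summable and each event $A_k$ has probability at least $1-s$, Markov's inequality gives
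\begin{equation}\label{half}
\Pb\Big(\sum e_k\one_{A_k}\ge\tfrac12\sum e_k\Big)\ge1-2s .
\end{equation}

A test that knows $P$ and sees the absolute values can use (\ref{hoef}) conditionally, with $w=\beta$. As $\|\beta\|^2$ has mean $n\Delta$ and variance at most $n\Delta$, this test has power at least $\gamma$ when $nK\ge Ca$. Conversely, apply the data processing inequality to $P$ and its symmetrization. Any test of level $\alpha$ and power $\gamma$ must satisfy
\begin{equation}\label{triv}
nK\ge\gamma a-\ln2\ge a/6 .
\end{equation}
The uniform density on $[-1,1]$ shifted by $\theta\le1$ has $K=\theta\ln2$. Hence all four sample sizes in Theorem 1 are at least $aN/6$. For the other lower bounds we use the second moment method \cite{IS}.

\medskip
\noindent{\bf Lemma 1.} {\it Let the alternative be fixed or drawn at random. Let $G$ be an event of probability at least $0.99$, determined by the alternative and the $V_i$. Let $(\beta',G')$ be an independent copy of $(\beta,G)$. If
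\begin{equation}\label{second}
\E\,\one_G\one_{G'}\exp\ip{\beta}{\beta'}\le e^{a/3},
\end{equation}
then every signed-rank test of level $\alpha$ has average power less than $1/2$.}

\medskip
\noindent{\it Proof.} For $s\in\{-1,1\}^n$ put $\Lambda(s)=\E\,\one_G\prod_i(1+\beta_is_i)$. Then $\E_0\Lambda^2(\eps)=\E\,\one_G\one_{G'}\prod_i(1+\beta_i\beta_i')\le e^{a/3}$. By the Cauchy--Schwarz inequality, the average power of a test $\varphi$ is at most $0.01+\E_0\varphi\Lambda\le0.01+\alpha^{1/3}<1/2$. \hfill$\square$

\medskip
Let $t$ equal $0$, $\sqrt{a\ln(en)}$, $(an)^{1/6}$ or $(an)^{1/4}$ in the cases of $n_1(\mathcal L)$, $n_2(\mathcal L)$, $n_1(\mathcal U)$ and $n_2(\mathcal U)$ respectively. We shall show that
\begin{equation}\label{goal}
nK\ge C(a+t)\ \text{ is sufficient},\qquad n/N\ge c(a+t)\ \text{ is necessary}.
\end{equation}
Solving these inequalities for $n$ gives Theorem 1. By (\ref{triv}), in proving necessity we may assume that $a\le c_0t$ with $c_0>0$ as small as we wish. This also forces $n$ to be large.

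\section{The test of all orders and its efficiency for log-concave densities}

\noindent We compare the two extremes within each subsample. For $1\le k\le n$, let $U_{n,k}$ be the $U$-statistic of degree $k$ with kernel $\operatorname{sgn}(X_{1,k}+X_{k,k})$. For fixed $k$ this is a statistic of Stephenson \cite{St}. We reject $H_0$ for large values of
\begin{equation}\label{omega}
\Omega_n=n\sum_{k=1}^n\Big(\frac{U_{n,k}}{k}\Big)^2 .
\end{equation}

The kernel is the sign of the observation with the largest absolute value. Therefore
$$
U_{n,k}=\frac kn\sum_{i=1}^n v_{ki}\eps_i,\qquad
v_{ki}=\binom{n-i}{k-1}\Big/\binom{n-1}{k-1}=\prod_{r=1}^{k-1}\Big(1-\frac{i-1}{n-r}\Big)_+ ,
$$
and $\Omega_n=\sum_{i,j}\Gamma_{ij}\eps_i\eps_j$ with $\Gamma_{ij}=n^{-1}\sum_kv_{ki}v_{kj}$.

Shuffle $n-1$ cards of which $i-1$ are marked. Then $v_{ki}$ is the probability that the first $k-1$ cards are unmarked. So $\sum_kv_{ki}=n/i$, the mean position of the first marked card (taken as $n$ if there is none). The product formula gives $v_{ki}v_{kj}\ge v_{k,i+j-1}$ when $i+j-1\le n$, and the term $k=1$ gives $\Gamma_{ij}\ge1/n$ always. Hence
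\begin{equation}\label{hilbert}
\frac1{i+j-1}\le\Gamma_{ij}\le\frac1{\max(i,j)} .
\end{equation}
The matrix on the right has operator norm at most $4$, see \cite[Theorem 341]{HLP}, and the sum of squares of its entries is at most $2\ln(en)$. Both bounds pass to the matrix $\Gamma^\circ$ obtained from $\Gamma$ by setting the diagonal to zero.

Put $\Omega_n^\circ=\ip{\Gamma^\circ\eps}{\eps}=\Omega_n-\operatorname{tr}\Gamma$. The Hanson--Wright inequality \cite{RV} states that
$$
\Pb_0(\Omega_n^\circ>x)\le2\exp\big(-c\min(x^2/\|\Gamma^\circ\|_{HS}^2,\ x/\|\Gamma^\circ\|)\big).
$$
So the critical value of $\Omega^\circ_n$ is at most $C(a+\sqrt{a\ln(en)})$.

Now let $f\in\mathcal L$ and $\theta>0$. The ratio $f(x-\theta)/f(x+\theta)$ is nondecreasing, so $B$ is nonincreasing and $\beta_1\ge\dots\ge\beta_n\ge0$. Put $w_i=B(i/(\eta n))$. Comparison with an integral gives $\|w\|^2\ge\eta n\Delta-1$. Since $\E V_{i,n}<i/n$, we have $\Pb(\beta_i\ge w_i)\ge1-\eta$. By (\ref{half}), with probability at least $1-2\eta$,
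\begin{equation}\label{mono}
\min\big(\ip{w}{\beta},\|\beta\|^2\big)\ge\|w\|^2/2\ge(\eta nK-1)/2 .
\end{equation}
By (\ref{hoef}) and Chebyshev's inequality, the test based on $\ip{w}{\eps}$ has power at least $\gamma$ when $nK\ge Ca$. This settles the case of $n_1(\mathcal L)$.

By (\ref{hilbert}) and monotonicity, the conditional mean of $\Omega_n^\circ$ is at least
$$
2\sum_{j\ge2}\beta_j^2\sum_{i<j}\frac1{i+j-1}\ge\|\beta\|^2-1 .
$$
Its conditional variance is at most $4\|\Gamma^\circ\beta\|^2+2\|\Gamma^\circ\|_{HS}^2\le64\|\beta\|^2+4\ln(en)$. Together with (\ref{mono}) and Chebyshev's inequality, this shows that {\it the test based on $\Omega_n$ has power at least $\gamma$ for all $f\in\mathcal L$ and $\theta>0$ such that $nK\ge C(a+\sqrt{a\ln(en)})$.}

\medskip
We show next that no signed-rank test improves on this order. As in \cite{WWG}, the signal is placed on randomly chosen scales. Let $m=\lfloor\log_4(n/2)\rfloor$; we may assume $a\le m$. Put $s=\lfloor\sqrt{am}\rfloor$ and $d=\lfloor m/s\rfloor$. Split $\{1,\dots,sd\}$ into $s$ groups of size $d$. Form a set $S$ by taking one element from each group, uniformly and independently. With $\lambda=1/40$ define
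$$
\psi(v)=\lambda\sum_{j\in S}2^{-j}\one\{v\le4^j/n\},\qquad h(v)=\int_0^v\psi(u)\,du .
$$
On $[0,\infty)$ let $\bar F$ solve $\bar F'=-h(\bar F)$, $\bar F(0)=1/2$. Then $f(x)=h(\bar F(|x|))$ is an even density, and we keep the notation $\bar F$ for its survival function on the whole line. For $x>0$ the function $-f'/f=\psi(\bar F)$ is nonnegative and nondecreasing, so $f\in\mathcal L$.

Take $\theta=1$. Since $\psi\le1$, we have $f\le\bar F$, and hence $V(x)=\bar F(x-1)+\bar F(x+1)\le9\bar F(x+1)$. From
$$
b(x)=\tanh\Big(\frac12\int_{|x-1|}^{x+1}\psi(\bar F(y))\,dy\Big)
$$
we get $B(v)\le\psi(v/9)$, and also $b(x)\ge\psi(\bar F(x-1))/2$ for $x\ge1$. The latter bound gives
$$
nK\ge\frac n8\int_0^{1/2}\psi^2(v)\,dv\ge\frac{\lambda^2s}8\ge c\sqrt{a\ln(en)} .
$$

Let $G$ be the event that $\nu(9\cdot4^j/n)\le30\cdot4^j$ for $j=1,\dots,m$. By Chebyshev's inequality it fails with probability at most $\sum_j9/(441\cdot4^j)<0.01$. On $G\cap G'$,
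$$
\ip{\beta}{\beta'}\le30\lambda^2\sum_{j\in S}g(j),\qquad g(j)=\sum_{j'\in S'}2^{-|j-j'|}.
$$
Here $g\le3$ and $\sum_jg(j)\le3s$. Condition on $S'$, and use the independence of the elements of $S$ and the bound $e^x\le1+2x$ on $[0,1]$. The left side of (\ref{second}) is then at most $\exp(180\lambda^2s/d)\le\exp(360\lambda^2a)\le e^{a/3}$. By Lemma 1, every test fails against one of these alternatives. This proves (\ref{goal}) for $n_2(\mathcal L)$.

\medskip
For comparison, consider $I_n^{(k+1)}$ with $k$ and $\alpha$ fixed, and the uniform density on $[-1,1]$ shifted by $\theta=1/(N\ln2)$. Giving random signs to the observations larger than $1-\theta$ produces a symmetric sample, and changes the statistic by $O(\theta)$ in mean. Under $H_0$ the rv $\sqrt n\,I_n^{(k+1)}$ has a non-degenerate normal limit \cite{NA}. So the power tends to $\alpha$ if $n\to\infty$ and $n=o(N^2)$. An integral test of fixed order therefore needs at least a multiple of $N^2$ observations in the worst case.

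\section{Tests for unimodal densities}

\noindent Let $f\in\mathcal U$ and $\theta>0$, and put $\tau=\E\operatorname{sgn}X_1=\int_{-\theta}^\theta f$. The function $b$ is still nonnegative, but it may have many peaks. We first bound it from below by a step function.

\medskip
\noindent{\bf Lemma 2.} {\it There are disjoint intervals $J_k\subset(0,\infty)$, called cells, and numbers $0<m_k\le n\tau$, $0\le\delta_k\le1$, such that $n\Pb(|X_1|\in J_k)\ge m_k$ and $b\ge\delta_k$ on $J_k$. The energies $e_k=m_k\delta_k^2$ satisfy $\sum e_k\ge cnK$ and, for all $A,L>0$,
\begin{equation}\label{weak}
\sum_{k:\,m_k\le L}\min\big(e_k,\ A\ln(eL/m_k)\big)\le4\sqrt{AL}.
\end{equation}}

\noindent{\it Proof.} On $(0,\theta)$ the function $b$ is nondecreasing. The {\it inner} cells are the intervals $\{x<\theta:2^{-r}<b(x)\le2^{1-r}\}$, $r\ge1$. For them we take $\delta=2^{-r}$, and $m$ equal to $n$ times the probability of the cell. Then $m\le n\int_0^{2\theta}f\le n\tau$. Their total energy is at least $n\Delta_0/4$, where $\Delta_0=\E\,b^2(|X_1|)\one\{|X_1|<\theta\}$.

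The {\it outer} cells are $J_k=(k\theta,(k+1)\theta)$, $k\ge1$, with
$$
m_k=n\theta f(k\theta)\le n\tau,\qquad\delta_k=\frac{m_k-m_{k+1}}{2m_k}.
$$
They have the required properties because $f(x-\theta)\ge f(k\theta)$ and $f(x+\theta)\le f((k+1)\theta)$ on $J_k$. Cells of either kind with $m=0$ are omitted.

Put $g=\sqrt f$ and $g_k=g(k\theta)$. The quantity $(u-v)^2/(u+v)$ lies between $(\sqrt u-\sqrt v)^2$ and twice this value. Therefore
$$
\Delta\le\Delta_0+2\int_0^\infty\big(g(y)-g(y+2\theta)\big)^2dy,\qquad
\int_0^\theta\big(g(y)-g(2\theta-y)\big)^2dy\le\Delta_0 .
$$
The difference $g(y)-g(y+2\theta)$ is at most $g(y)-g(2\theta-y)+g_1-g_3$ on $(0,\theta)$, and at most $g_k-g_{k+3}$ on the outer cell $J_k$. Also $n\theta(g_k-g_{k+1})^2\le4e_k$. It follows that $nK\le n\Delta\le C\sum e_k$, the sum being over all cells.

Bound each minimum in (\ref{weak}) by the geometric mean $\delta_k\sqrt{Am_k\ln(eL/m_k)}$. As $m\ln(eL/m)\le L$, the inner cells contribute at most $\sqrt{AL}$. For the outer cells the sequence $m_k$ is nonincreasing, and $m^{-1}\ln(eL/m)$ decreases on $(0,L]$. So they contribute at most
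$$
\frac{\sqrt A}2\int_0^L\sqrt{m^{-1}\ln(eL/m)}\,dm\le3\sqrt{AL}. \eqno\square
$$

Fix $A=\max(576,4/\eta)$. Let $t$ be $(an)^{1/4}$ or $(an)^{1/6}$, as in (\ref{goal}), and let $L$ be the least power of two with $L\ge At^2$. Call a cell {\it long} if $m_k>L$. Call it {\it strong} if $m_k\le L$ and $e_k\ge A\ln(eL/m_k)$. There are finitely many cells of these two kinds, and by Lemma 2
\begin{equation}\label{energy}
\sum_{\text{long or strong}}e_k\ge cnK-Ct .
\end{equation}
Such a cell is {\it filled} if it contains at least $m_k/2$ of the $|X_i|$. Since $m_k\ge A$, this has probability at least $1-4/A\ge1-\eta$. For a filled cell, let $S_k$ be the set of the first $\lceil m_k/2\rceil$ ranks that it occupies. These are disjoint intervals of integers, and $\beta_i\ge\delta_k$ on $S_k$.

Strong cells are detected by a thresholded sum of squares, in the spirit of \cite{LS}, with a penalty depending on the scale as in \cite{DS}. Cut $\{1,\dots,n\}$ into consecutive {\it blocks} of length $L$; the last may be shorter. For a dyadic interval $I=\{r2^j+1,\dots,(r+1)2^j\}$ contained in a block, put
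$$
Z_I=|I|^{-1/2}\sum_{i\in I}\eps_i,\qquad \pi(I)=2+2\log_2(L/|I|).
$$
For a block $Q$ and a set of blocks $\mathcal Q$ define
$$
W_Q=\max\sum_I\Big(\frac{(Z_I)_+^2}4-\pi(I)\Big),\qquad W(\mathcal Q)=\sum_{Q\in\mathcal Q}(W_Q-\E_0W_Q).
$$
The maximum is over all families, including the empty one, of disjoint dyadic intervals in $Q$. Since $\E_0\exp(Z_I^2/4)\le\sqrt2$, summing over the families gives
$$
\E_0e^{W_Q}\le\prod_I\big(1+\sqrt2e^{-\pi(I)}\big)\le\exp\Big(\sqrt2\sum_{j\ge0}2^je^{-2-2j}\Big)\le2 .
$$
Under $H_0$ the $W_Q$ are thus independent and nonnegative, with means at most $1$ and variances at most $2$. Bernstein's inequality yields
\begin{equation}\label{bern}
\Pb_0\Big(W(\mathcal Q)>C\big(\sqrt{x|\mathcal Q|}+x\big)\Big)\le e^{-x},\qquad x\ge1 .
\end{equation}

\medskip
\noindent{\bf Lemma 3.} {\it Condition on the absolute values. Suppose that $\mathcal Q$ covers the sets $S_k$ of some filled strong cells of total energy $\mathcal E$. Then, with probability at least $1-\eta$,}
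$$
W(\mathcal Q)\ge\mathcal E/64-C\big(\sqrt{\mathcal E}+\sqrt{|\mathcal Q|}\big).
$$

\noindent{\it Proof.} Each $S_k$ contains a dyadic interval $I_k$ with $m_k/8\le|I_k|\le L$. The mean of $Z_{I_k}$ is at least $\mu_k=\sqrt{e_k/8}$, and $\pi(I_k)+1\le9e_k/A$. Since $z_+^2\ge2\mu_kz-\mu_k^2$, the blocks containing some $I_k$ contribute to $W(\mathcal Q)$ at least
$$
\sum_k\big(\mu_kZ_{I_k}/2-\mu_k^2/4-9e_k/A\big).
$$
This rv has mean at least $\mathcal E/64$ and variance at most $\mathcal E/32$. Each $W_Q$ is nondecreasing in the signs, and $\beta\ge0$. So the contribution of the other blocks is stochastically at least as large as under $H_0$, where it has mean zero and variance at most $2|\mathcal Q|$. Apply Chebyshev's inequality to both parts. \hfill$\square$

\medskip
{\it Unknown alternative.} Here $t=(an)^{1/4}$. Let $\mathcal Q$ consist of all blocks, so that $a|\mathcal Q|\le a+t^2$. Reject if $\sum\eps_i>\sqrt{2n(a+1)}$, or if $W(\mathcal Q)$ exceeds the bound in (\ref{bern}) with $x=a+1$. The level is at most $\alpha$, and the second critical value is at most $C(a+t)$.

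If $n\tau>L$, then $\sum\eps_i$ has mean greater than $A\sqrt{an}$ and variance at most $n$. The first rule then rejects with probability at least $\gamma$. If $n\tau\le L$, there are no long cells. Let $nK$ be at least a sufficiently large multiple of $a+t$. By (\ref{energy}) and (\ref{half}), the filled strong cells carry energy at least $cnK$ with probability at least $1-2\eta$. By Lemma 3, the second rule rejects with probability at least $1-3\eta$. This proves sufficiency for $n_2(\mathcal U)$.

\medskip
{\it Known alternative.} Here $t=(an)^{1/6}$. The cells are known, but the ranks that they occupy are random. We shall predict these ranks with accuracy $\rho=\sqrt{n/a}$ by trying $e^{Ca}$ guesses. Note that
\begin{equation}\label{rho}
1+\rho/L\le(a+t)/a .
\end{equation}

Let $\ell=\lceil a\rceil$ and $\hat z_j=\lfloor(\nu(j/\ell)-nj/\ell)/\rho\rfloor$ for $j=0,\dots,\ell$. An increment of $\nu$ over an interval of length at most $1/\ell$ has variance at most $\rho^2$, so $\E|\hat z_j-\hat z_{j-1}|\le2$. Let $\mathcal Z$ be the set of integer vectors $z$ with $z_0=0$ and $\sum|z_j-z_{j-1}|\le2\ell/\eta$. Then
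$$
\Pb(\hat z\in\mathcal Z)\ge1-\eta,\qquad|\mathcal Z|\le e^{2\ell/\eta}\Big(\sum_{r\in\mathbb Z}e^{-|r|}\Big)^\ell\le e^{Ca}.
$$

The ranks in $J_k$ start at $\nu(v_k)+1$, where $v_k=V(\sup J_k)$. Define
$$
r_k(z)=nv_k+\rho z_{\lfloor\ell v_k\rfloor},\qquad S_k^*(z)=\{1\le i\le n:\ |i-r_k(z)|\le m_k+2\rho/\eta\}.
$$
Call a long or strong cell {\it located} if it is filled and $S_k\subset S_k^*(\hat z)$. Since $\E|\nu(v_k)-r_k(\hat z)|\le2\rho$, this has probability at least $1-2\eta$. Fix any family of such cells. By (\ref{half}), with probability at least $1-5\eta$ we have $\hat z\in\mathcal Z$ and the located cells carry at least half of the energy of the family. We work on this event.

Put $T=D(a+t)$, where $D$ is a large constant; the constants $C$ below do not depend on $D$. If $nK/(a+t)$ is large enough, then by (\ref{energy}) either the long cells or the strong cells have energy at least $T$. The test knows which case holds.

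In the first case take the family of long cells, with energy $\mathcal E\ge T$. Put $w_i(z)=\max\{\delta_k:i\in S_k^*(z)\}$, an empty maximum being zero. By (\ref{rho}),
$$
\|w(z)\|^2\le\sum_k\delta_k^2|S^*_k(z)|\le C\mathcal E(1+\rho/L)\le C\mathcal E^2/(aD).
$$
Reject if $\max_{z\in\mathcal Z}\ip{w(z)}{\eps}$ is large. By (\ref{hoef}) with $x=a+\ln|\mathcal Z|$, the critical value is at most $C\mathcal E/\sqrt D$. On the other hand, the located cells give $\ip{w(\hat z)}{\beta}\ge\mathcal E/4$. For large $D$, Chebyshev's inequality shows that the power is at least $1-6\eta$.

In the second case choose at most $T$ strong cells with total energy at least $T$. This is possible because each has energy at least $A$. Let $\mathcal Q(z)$ be the set of blocks that meet their sets $S_k^*(z)$. By (\ref{rho}),
$$
|\mathcal Q(z)|\le CT(1+\rho/L)\le CT^2/(aD).
$$
Reject if $\max_{z\in\mathcal Z}W(\mathcal Q(z))$ is large. By (\ref{bern}) with $x=a+\ln|\mathcal Z|$, the critical value is at most $CT/\sqrt D$. Lemma 3 applies to $\mathcal Q(\hat z)$ with $\mathcal E\ge T/2$, so for large $D$ the power is again at least $1-6\eta$. This proves sufficiency for $n_1(\mathcal U)$.

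\section{Lower bounds for unimodal densities}

\noindent We use staircase densities, which also serve as the hard instances in \cite{CV}. Let $t$ be $(an)^{1/4}$ or $(an)^{1/6}$. Recall that we may take $a\le t$ and $n$ large. Then $t^3\le n$ in the first case and $t^5\le n$ in the second. For a small constant $\lambda$ put
$$
M=\lfloor\lambda t\rfloor,\qquad\theta=M^2/n,\qquad h_k=\Big(\frac{M-1}{M+1}\Big)^k .
$$
Thus $M$ is large, $M\theta\le\lambda^3\le1/16$, $M^2\theta\le\lambda^4a$, and $1/9\le h_M\le e^{-2}$.

Take points $0=x_0<x_1<\dots<x_{M+1}$ with $x_1\ge\theta$ and $x_{k+1}-x_k\ge2\theta$ for $k\ge1$. Let the even function $f$ equal $h_k$ on $(x_k,x_{k+1})$, $0\le k\le M$, and $h_Me^{-\kappa(x-x_{M+1})}$ for $x>x_{M+1}$. We measure mass on $(0,\infty)$ by $f(x-\theta)+f(x+\theta)$.

On the window $|x-x_k|<\theta$, $1\le k\le M$, we have $b=1/M$. The mass of this window is $l_k=2\theta(h_{k-1}+h_k)\in[4\theta/9,4\theta]$. The tail $x>x_{M+1}-\theta$ has mass $2h_M(\theta+1/\kappa)$, which equals $1/2$ for a suitable $\kappa\le1$. There $b\le\theta$. In the remaining gaps $b=0$, and their masses can be prescribed freely by moving the $x_k$. We make the total mass one, so that $f\in\mathcal U$.

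In this section we reverse the order: we replace $V_i$ by $Y_i=1-V_i$, and let $\nu$ and the ranks refer to the $Y_i$. This does not change $\ip{\beta}{\beta'}$. Take any disjoint intervals $J_1<\dots<J_M$ in $(0,1/2)$ of lengths $l_k$, with union $J$. We have constructed a unimodal shift for which $B(1-y)$ equals $1/M$ on $J$, vanishes on the rest of $(0,1/2)$, and is at most $\theta$ on $(1/2,1)$. It satisfies
$$
nK\ge\frac{n}{2M^2}\sum_kl_k\ge\frac M5\ge ct .
$$
It remains to verify (\ref{second}).

Let $G$ be the event that each $J_k$ contains at most $8M^2$ of the $Y_i$. By Chebyshev's inequality it fails with probability at most $1/(4M)$. On $G$ we have $\sum\beta_i\le8M^2+n\theta=9M^2$. The indices at which one of the two samples lies in the tail contribute at most $\theta\sum(\beta_i+\beta_i')$ to $\ip{\beta}{\beta'}$. Hence on $G\cap G'$
\begin{equation}\label{overlap}
\ip{\beta}{\beta'}\le18\lambda^4a+\sum_{k=1}^M\xi_k,\qquad
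\xi_k=\min\big(8,\ M^{-2}\#\{i:Y_{i,n}\in J_k,\ Y'_{i,n}\in J'\}\big).
\end{equation}

{\it Unknown alternative.} Place the $J_k$ independently and uniformly inside the intervals $((k-1)/(2M),k/(2M))$. As $l_k\le1/(4M)$, any given point lies in $J$ with probability at most $16M\theta$. The $Y_i$ are independent of $J$. Condition on the $Y_i$, the $Y_i'$ and $J'$, and suppose that $G'$ holds. Then the $\xi_k$ are independent, and
$$
\sum_k\E\xi_k\le M^{-2}\cdot8M^3\cdot16M\theta\le128\lambda^4a .
$$
Since $e^{\xi_k}\le1+e^8\xi_k$, the left side of (\ref{second}) is at most $\exp(C\lambda^4a)$. For small $\lambda$, Lemma 1 proves necessity for $n_2(\mathcal U)$.

\medskip
{\it Known alternative.} Now $t=(an)^{1/6}$, and $J_k=J_k'$ has the fixed left endpoint $u_k=(2k-1)/(4M)$. Put $u_0=0$. Add to $G$ the condition $\sup_u|\nu(u)-nu|\le2\sqrt n$. By the Dvoretzky--Kiefer--Wolfowitz--Massart inequality \cite{Ma}, it fails with probability at most $2e^{-8}$.

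On $G\cap G'$, the ranks in $J_k$ lie in $[nu_k-2\sqrt n,\ nu_k+2\sqrt n+8M^2]$ for both samples. These ranges are disjoint for different $k$, because $M\le n^{1/5}$ and $n$ is large. Hence $\xi_k\le8\chi_k$ on this event, where
$$
\chi_k=\one\{|\nu(u_k)-\nu'(u_k)|\le8M^2,\ \nu(u_k)\le2n/3\}.
$$

Let $0\le j<k$. Condition on the second sample and on $\nu(u_1),\dots,\nu(u_j)$, and suppose that $\nu(u_j)\le2n/3$. Then $\nu(u_k)-\nu(u_j)$ is binomial, with at least $n/3$ trials and success probability between $(k-j)/(4M)$ and $1/2$. Its atoms are at most $C\sqrt{M/(n(k-j))}$. By successive conditioning, for $0=k_0<k_1<\dots<k_r\le M$,
$$
\E\,\chi_{k_1}\cdots\chi_{k_r}\le\prod_{i=1}^r\frac{CM^{5/2}}{\sqrt{n(k_i-k_{i-1})}} .
$$
Expand $\prod_k(1+e^8\chi_k)$ and multiply each term by $\exp(a/6-ak_r/(6M))\ge1$. Summing freely over the differences $d=k_i-k_{i-1}$, we obtain
$$
\E\exp\Big(8\sum_k\chi_k\Big)\le e^{a/6}\sum_{r\ge0}\Big(\frac{CM^{5/2}}{\sqrt n}\sum_{d\ge1}\frac{e^{-ad/(6M)}}{\sqrt d}\Big)^r .
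$$
The inner sum is at most $\sqrt{6\pi M/a}$. So the ratio of this geometric series is at most $CM^3/\sqrt{an}\le C\lambda^3$. By (\ref{overlap}), the left side of (\ref{second}) is at most $\exp(a/6+18\lambda^4a)/(1-C\lambda^3)$, which does not exceed $e^{a/3}$ for small $\lambda$.

Thus no signed-rank test has power $1/2$ against this single alternative, although $nK\ge c(an)^{1/6}$. This proves necessity for $n_1(\mathcal U)$ and completes the proof of Theorem 1. \hfill$\square$

\section{Sample size for an individual alternative}

\noindent We now leave the location model and assume only that $K>0$ and $p(x)\ge p(-x)$ for $x>0$. This covers, for example, the skew densities $2f(x)F(\theta x)$ and the Lehmann alternatives $F^{1+\theta}$, with $F$ symmetric and $\theta>0$. Let $n(P)$ be the least sample size at which some signed-rank test of level $\alpha$ has power at least $\gamma$ against $P$.

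Once the position of one rank is known, the position of a rank $j^2$ places away is known to within about $j$ places. This suggests the following quantity. For $x\in[0,1]$, let $\mathcal P_{x,n}$ be the partition of the line by the points $x\pm j^2/n$, $j=0,1,\dots$, and put
$$
R_n=\sup_x\ n\sum_{I\in\mathcal P_{x,n}}\frac1{|I|}\Big(\int_IB(v)\,dv\Big)^2,\qquad n_*=\min\{n:R_n\ge1\}.
$$
Without the averaging over the intervals $I$ we would get $n\Delta\asymp nK$. For an integer $k\ge1$ the partition $\mathcal P_{x,k^2n}$ refines $\mathcal P_{x,n}$, so
\begin{equation}\label{scale}
R_{k^2n}\ge k^2R_n .
\end{equation}
In particular $n_*$ is finite.

\medskip
\noindent{\bf Theorem 2.} {\it If $K>0$ and $p(x)\ge p(-x)$ for $x>0$, then for $0<\alpha\le1/10$}
$$
c\,n_*\le n(P)\le C\,n_*(a+\ln n_*).
$$

\noindent{\it Proof.} If $k^2n<n_*$, then $R_n<k^{-2}$ by (\ref{scale}). For the lower bound it is therefore enough, by Lemma 1, to show that $\E\exp\ip{\beta}{\beta'}\le2$ when $R_n$ is small.

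Write $\beta=\beta^{(1)}+\beta^{(2)}$, separating the indices with $V_{i,n}\le1/2$ from the others. Apply H\"older's inequality to the four resulting inner products. The kernel $\exp(4\ip{\cdot}{\cdot})$ is positive definite, so the two mixed terms are bounded by the Cauchy--Schwarz inequality. This gives
$$
\E\exp\ip{\beta}{\beta'}\le\max_{r=1,2}\E\exp\big(4\ip{\beta^{(r)}}{\beta'^{(r)}}\big).
$$
The reflection $v\mapsto1-v$ preserves $R_n$, so it suffices to treat $r=1$.

Let $T_1<T_2<\dots$ be a Poisson process of intensity $n$ on $(0,\infty)$, and let $q_i(s)=e^{-s}s^i/i!$. On $(0,1/2]$, the law of the configuration $\{V_i\}$ has density at most $\max_iq_i(n/2)/q_n(n)\le C$ with respect to that of $\{T_i\}$. Hence
$$
\E\exp\big(4\ip{\beta^{(1)}}{\beta'^{(1)}}\big)-1\le C\Big(\E\prod_i\big(1+e^4B(T_i)B(T_i')\big)-1\Big)\le C\sum_{r\ge1}(e^4\sigma)^r,
$$
where $\sigma=\sup_{x\ge0}\sum_{i\ge1}(\E B(x+T_i))^2$. The last step is Khas'minskii's argument \cite{Kh}: expand the product, and sum repeatedly over the largest index, using the Markov property and the Cauchy--Schwarz inequality.

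It remains to show that $\sigma\le CR_n$. We have $\E B(x+T_{i+1})=\int_0^\infty q_i(s)B(x+s/n)\,ds$. If $\sqrt s\in[j-1,j)$ and $\sqrt{s'}\in[j'-1,j')$, then
$$
\sum_iq_i(s)q_i(s')=e^{-(\sqrt s-\sqrt{s'})^2}\sum_iq_i^2(\sqrt{ss'})\le\frac{Ce^{-(\sqrt s-\sqrt{s'})^2}}{(1+\sqrt{ss'})^{1/2}}\le\frac{Ce^{-|j-j'|}}{\sqrt{jj'}} .
$$
Put $y_j=j^{-1/2}\int_{(j-1)^2}^{j^2}B(x+s/n)\,ds$. Then $\sum y_j^2\le2R_n$, and the sum defining $\sigma$ is at most $C\sum_{j,j'}e^{-|j-j'|}y_jy_{j'}\le CR_n$. This proves the lower bound.

For the upper bound take $n=k^2n_*$ with $k=\lceil\sqrt{D(a+\ln n_*)}\rceil$. By (\ref{scale}), the ratio $R_n/(a+\ln(n+1))$ is as large as we wish when the constant $D$ is large. Choose $x$ at which the expression defining $R_n$ has a value $R\ge R_n/2$. Denote the intervals of $\mathcal P_{x,n}$ by $I_j$, $j=\pm1,\pm2,\dots$, so that $n|I_j|=2|j|-1$. Let $\delta_j$ be the mean of $B$ on $I_j$. For each possible value $r\in\{0,\dots,n\}$ of $\nu(x)$ put
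$$
w_i(r)=\max\big\{\delta_j:\ \operatorname{dist}\big(i-r,\ n(I_j-x)\big)\le2|j|/\eta\big\}.
$$
Then $\|w(r)\|^2\le C\sum|j|\delta_j^2\le CR$. By (\ref{hoef}), the critical value of $\max_r\ip{w(r)}{\eps}$ is at most $C\sqrt{R(a+\ln(n+1))}$.

Give a sample point at $v\in I_j$ the score $\delta_jB(v)$. The total score has mean $R$ and variance at most $R$. Given $v$, the rank $i$ of this point satisfies $\E|i-\nu(x)-n(v-x)|\le|j|+1\le2|j|$. So $w_i(\nu(x))<\delta_j$ has conditional probability at most $\eta$, and the points for which it happens have mean total score at most $\eta R$. Therefore $\ip{w(\nu(x))}{\beta}\ge R/4$ with probability at least $1-2\eta-16/R$. For large $D$, Chebyshev's inequality gives power at least $\gamma$. \hfill$\square$

\section{Discussion}

\noindent Dividing $aN$ by the sample sizes of Theorem 1 gives finite-sample efficiencies of the best signed-rank tests. They are collected in Table 1.

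\begin{table}[h]\centering
\caption{Worst-case efficiency under location alternatives, up to constant factors.}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
Density & Known alternative & Unknown alternative\\ \hline
Log-concave & $1$ & $\min\{1,(a/\ln N)^{1/2}\}$\\ \hline
Unimodal & $\min\{1,(a^4/N)^{1/5}\}$ & $\min\{1,(a^2/N)^{1/3}\}$\\ \hline
\end{tabular}
\end{table}

All entries become $1$ when $\alpha\to0$ with $N$ fixed, in agreement with the Bahadur theory. The table shows how small the level must be for this. For an unknown log-concave density, the efficiency stays away from zero exactly when $\ln(1/\alpha)$ is at least of order $\ln N$. For unimodal densities the corresponding orders are $N^{1/4}$ and $N^{1/2}$. At conventional levels, the asymptotic sufficiency of ranks is thus far from uniform.

The low orders recommended in \cite{NA} are well suited to normal and logistic shifts, and we do not claim that $\Omega_n$ improves on them there. Over the whole log-concave class the comparison is different. At a fixed level, an integral test of fixed order needs at least a multiple of $N^2$ observations. The statistic $\Omega_n$, which uses all orders, needs a multiple of $N\sqrt{\ln N}$, and no signed-rank test has a smaller order.

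We have not optimized the constants, and the tests of Section 3 are meant to establish the rates. Two questions remain open: to remove the logarithmic gap in Theorem 2 by refining $R_n$, and to treat alternatives for which $b$ changes sign.

\end{document}
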